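# A Route Decomposition Theorem for the Multi-Depot Rural Postman Problem on $K_5$-Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Multi-Depot Rural Postman Problem, each depot receives a closed route, and the routes must jointly traverse a set of required edges at least cost. Fernández, Laporte and Rodríguez-Pereira proposed a formulation without depot indices, whose *depot inequalities* are meant to ensure that the traversed edges split into routes. Assuming that a route contains no depot but its own, we prove the following. *i)* On networks with no $K_5$ minor, including all planar networks, these inequalities yield an exact formulation for any number of depots. The underlying theorem extends Seymour's multiflow theorem from paths to $T$-joins. *ii)* On these networks, the case where every edge is required is fixed-parameter tractable in the number of depots. On general networks it is NP-hard with three depots. *iii)* On every graph with a $K_5$ minor, the inequalities become insufficient once four depots are placed on suitable edges.

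Key words: Arc routing; multi-depot rural postman problem; compact formulation; $T$-joins; multiflows; graph minors.

## 1 Introduction

This paper gives a cut condition that decides, on networks with no $K_5$ minor, whether a multiset of edges splits into depot routes. We apply it to the Multi-Depot Rural Postman Problem (MDRPP), which asks for one closed route per depot so that all required edges are traversed at minimum cost. Except in Remark 3.1, a route may contain no depot other than its own.

The question arises in the design of exact algorithms. With one depot, Euler's theorem shows that connectivity and parity constraints describe the routes, and branch-and-cut algorithms rely on this [13]. With several depots, one can copy the variables for each depot. Fernández and Rodríguez-Pereira [11] did so and solved instances with up to 100 vertices. Fernández, Laporte and Rodríguez-Pereira [10] dropped the depot index, added their depot inequalities, and reached 744 vertices. Their approach needs a multi-depot counterpart of Euler's theorem, which they state for all networks. As we will see, the statement needs a hypothesis on the network.

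In node routing, the corresponding task is performed by chain-barring and path elimination constraints [4, 17]. There each customer is visited once, so the edges determine the routes. In arc routing, many routes may meet at a vertex, and the edges do not reveal how the routes continue. Recent approximation algorithms for multi-depot routing, such as [24], construct routes directly and do not address this question.

The closest earlier result is due to Seymour [21, 22]. If a supply graph and a demand graph together form an Eulerian graph with no $K_5$ minor, then the cut condition guarantees edge-disjoint paths for the demands. This covers depots that are left and entered exactly once. A general depot instead asks for a $T$-join, because its edges may be paired in any way, and different depots have different sets $T$. Other work packs joins for one common set $T$ (see [1]), or decomposes Eulerian graphs into circuits that avoid forbidden transitions [9, 12].

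Our contributions are as follows. *i)* We prove that, with no $K_5$ minor, connectivity, parity and the depot inequalities characterize the edge multisets that split into routes. The main idea is to treat the edges around a depot alternately as supply and demand edges. *ii)* On these networks we give an exact separation algorithm for integer points. When every edge is required, we solve the problem in time $f(k)|V|^{O(1)}$, where $k$ is the number of depots. *iii)* We show that the characterization fails on a subdivision of every graph with a $K_5$ minor. Splitting into routes is NP-complete with three depots, and also on networks with no $K_6$ minor.

Section 2 defines the problem and states the main theorem, and Section 3 contains the formulation and the proof. The algorithms are in Section 4, the negative results in Section 5, and the conclusions in Section 6.

## 2 Formal definition and properties

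Let $G=(V,E)$ be a connected simple graph with costs $c\ge 0$. Let $D\subset V$ be a set of $k\ge1$ pairwise non-adjacent depots, and let $R\subseteq E$ be the set of required edges, with end-vertices $V_R$. We work on the network itself, not on its shortest path completion.

Put $U=V\setminus D$, and let $I$ be the set of *inner* edges, those with both ends in $U$. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $\delta_I(S)=\delta(S)\cap I$. The set of edges between $S\subseteq U$ and a depot $d$ is $(S:d)$. For a vector $z$ we write $z(A)=\sum_{e\in A}z_e$. For a number $a$ we write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$.

A *$T$-join* is an edge set whose odd-degree vertices are exactly those of $T$. It meets $\delta(S)$ in an odd number of edges if and only if $|T\cap S|$ is odd. A graph has a $T$-join if and only if each component contains an even number of vertices of $T$, and a cheapest one can be found in polynomial time [8].

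A *route* of depot $d$ is a closed walk through $d$ with at least one edge. We make one modeling assumption:

H1) A route contains no depot other than its own.

This assumption is not part of the definition in [10], but the depot inequalities presuppose it.

A vector $z\in\mathbb Z_+^E$ is *routable* if there are routes, one per depot, that together traverse each edge $e$ exactly $z_e$ times. The MDRPP is to find a cheapest routable vector with $z_e\ge1$ for all $e\in R$, together with its routes.

### 2.1 Routes and joins

Call $z\in\mathbb Z_+^E$ *admissible* if $z(\delta(v))$ is even for every $v\in V$, $z(\delta(d))>0$ for every $d\in D$, and every edge of the support of $z$ is connected to a depot within the support. Routable vectors are admissible. For each depot $d$, let
$$T_d=\{v\in U: dv\in E,\ z_{dv}\text{ is odd}\}.$$

**Proposition 2.1** *An admissible vector $z$ is routable if and only if there are $T_d$-joins $J_d\subseteq I$, $d\in D$, such that each $e\in I$ belongs to at most $z_e$ of them.*

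Proof: *Necessity.* By H1, the route of $d$ makes all the traversals of $\delta(d)$, and its other edges are inner. Hence the inner edges that it traverses an odd number of times form a $T_d$-join.

*Sufficiency.* Take $z_e$ copies of each edge $e$. Give to $d$ all the copies of the edges of $\delta(d)$ and one copy of each edge of $J_d$, using distinct copies for distinct depots. The multigraph of $d$ has even degrees, so its component containing $d$ is a route that satisfies H1.

The copies outside these routes are inner and form a multigraph with even degrees. Since $z$ is admissible, each non-trivial component of this multigraph shares a vertex with some route. It can therefore be inserted into that route. ■

### 2.2 The depot condition

For $S\subseteq U$, let $o(S)$ be the number of depots $d$ for which $|T_d\cap S|$ is odd, that is, for which $z(S:d)$ is odd. The join of each such depot meets $\delta_I(S)$. Every routable vector therefore satisfies the *depot condition*
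$$z(\delta_I(S))\ge o(S)\qquad S\subseteq U. \tag{1}$$

Our main result is the converse.

**Theorem 2.2** *Assume H1, and let $G$ have no $K_5$ minor. For any number of depots, a vector is routable if and only if it is admissible and satisfies (1).*

The proof, given in Section 3, only requires that the support of the vector have no $K_5$ minor. For one or two depots no hypothesis on $G$ is needed.

**Proposition 2.3** *If $k\le2$, the conclusion of Theorem 2.2 holds for every $G$.*

Proof: Fix a depot $d$. If $S$ is the vertex set of a component of $(U,\{e\in I:z_e>0\})$, then (1) gives $o(S)=0$. This graph therefore contains a $T_d$-join $J_d$. If there is a second depot $d'$, subtract one from $z_e$ for each $e\in J_d$. The inner edges that now have an odd value form a $T_{d'}$-join, and Proposition 2.1 applies. ■

## 3 Mathematical programming formulation and proof of exactness

### 3.1 Mathematical programming formulation

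Write $z_e=p_e+2q_e$, where the binary variable $p_e$ is the parity of the number of traversals of $e$. Consider the program

$$\text{minimize}\ \sum_{e\in E}c_ez_e \tag{2}$$

subject to

$$
\begin{aligned}
&z_e\ge1 && e\in R && (3)\\
&z(\delta(d))\ge2 && d\in D && (4)\\
&z(\delta(S))\ge2 && S\subseteq U,\ S\cap V_R\ne\emptyset && (5)\\
&p(\delta(S)\setminus H)\ge p(H)-|H|+1 && S\subset V,\ H\subseteq\delta(S),\ |H|\text{ odd} && (6)\\
&z(\delta_I(S))+p(Q)\ge p(H)-|H|+|D'| && S\subseteq U,\ D'\subseteq D && (7)\\
&p_e\in\{0,1\},\ q_e\in\mathbb Z_+ && e\in E. && (8)
\end{aligned}
$$

In (7), $H$ is any union of sets $H_d\subseteq(S:d)$ of odd cardinality, one for each $d\in D'$, and $Q=\bigcup_{d\in D'}(S:d)\setminus H$.

Inequalities (6) are the parity inequalities of [3]. Inequalities (7) are the depot inequalities in the form used for non-complete graphs in [10, Section 5.1], with $z$ and $p$ in place of $x+y$ and $x-y$. The program has two variables per edge, whatever the number of depots.

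**Theorem 3.1** *Assume H1, and suppose that $G$ has no $K_5$ minor or that $k\le2$. Every MDRPP solution satisfies (3)–(8). Conversely, every solution of (3)–(8) becomes an MDRPP solution when the depot-free components of its support are deleted. In particular, the optimal values coincide.*

Proof: Let $h_d$ be the number of edges of $(S:d)$ on which $p$ differs from the incidence vector of $H_d$. For binary $p$, inequality (7) reads
$$z(\delta_I(S))\ge\sum_{d\in D'}(1-h_d).$$
An odd set $H_d$ with $h_d=0$ exists exactly when $z(S:d)$ is odd. The largest possible right-hand side is thus $o(S)$, and (7) is equivalent to (1). Likewise, (6) says that all degrees are even. The first assertion follows.

By (5), the deleted components contain no required edge. Their deletion preserves (1), as one sees by applying (1) to $S$ minus their vertices. The remaining vector is admissible, so it is routable by Theorem 2.2 or Proposition 2.3. ■

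### 3.2 A packing theorem

We prove Theorem 2.2 in a form that allows negative weights. An *instance* consists of:

- a simple graph $G$ and a set $D\subseteq V$, where now $G$ may be disconnected and depots may be adjacent;
- for each $d\in D$, a set $T_d\subseteq U$ of neighbors of $d$, of even cardinality;
- a vector $w\in\mathbb Z^I$.

Its *requests* are the sets $T_d$, together with $w_{uv}^-$ copies of $\{u,v\}$ for each $uv\in I$. A *packing* assigns to each request $T$ a $T$-join in $I$, so that each edge $e$ lies in at most $w_e^+$ joins. The *surplus* of $S\subseteq U$ is
$$\sigma(S)=w(\delta_I(S))-o(S).$$
It satisfies
$$\sigma(\emptyset)=0,\qquad \sigma(U\setminus S)=\sigma(S),\qquad \sigma(S)\equiv\sum_{v\in S}\sigma(\{v\})\pmod 2. \tag{9}$$
The instance is *even* if all surpluses are even.

**Theorem 3.2** *An even instance on a graph with no $K_5$ minor has a packing if and only if $\sigma(S)\ge0$ for all $S\subseteq U$.*

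Necessity holds because $o(S)+w^-(\delta_I(S))$ of the joins must meet $\delta_I(S)$. An admissible vector $z$ defines an even instance with $w=z$ on $I$. Hence Theorem 3.2 and Proposition 2.1 imply Theorem 2.2.

For sufficiency we use two classical results. The first is the case $D=\emptyset$ of Theorem 3.2.

*Seymour's theorem* ([21, 22]; see [20, Corollary 75.4d]). Let $G$ have no $K_5$ minor, and let $w\in\mathbb Z^E$ be such that $w(\delta(X))$ is even and non-negative for all $X\subseteq V$. Then one can choose $w_{uv}^-$ paths from $u$ to $v$ for each edge $uv$, so that each edge $e$ lies on at most $w_e^+$ paths in total.

Call a graph *basic* if it is planar or is a subgraph of the Wagner graph. The latter is the cubic graph formed by an 8-cycle and its four long diagonals. Basic graphs have no $K_5$ minor.

*Wagner's theorem* ([23]; see [7, Section 7.3]). An edge-maximal graph with no $K_5$ minor is built from basic graphs by pasting along cliques of at most three vertices. In particular, if it is not basic, it is the union of two proper induced subgraphs $G_1$ and $G_2$ that intersect in such a clique, with $G_1$ basic.

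### 3.3 Basic graphs

We identify components with their vertex sets. A subset $S$ of a component $C$ of $G[U]$ is *central* if $G[S]$ and $G[C\setminus S]$ are both non-empty and connected. The following reduction is standard for multiflows (see [5]).

**Lemma 3.3** *Let $\varphi$ be a function on the subsets of $U$ with $\varphi(\emptyset)=0$. Suppose that $\varphi(A)\ge\sum_j\varphi(A_j)$, where the $A_j$ are the components of $G[A]$. Suppose also that $\varphi(C\setminus A)=\varphi(A)$ whenever $A$ lies in a component $C$ of $G[U]$. From any set with $\varphi<0$, one can compute a central set with $\varphi<0$.*

Proof: Some component $S_1$ of the given set has $\varphi(S_1)<0$. Let $C$ be the component of $G[U]$ containing it. Then $\varphi(C\setminus S_1)<0$, so some component $S_2$ of $G[C\setminus S_1]$ has $\varphi(S_2)<0$. Every other component of $G[C\setminus S_1]$ is adjacent to $S_1$. Hence $S_2$ is central. ■

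Consider an instance on a basic graph such that $o(C)=0$ for every component $C$ of $G[U]$. We give each $v\in T_d$ a sign $b_d(v)\in\{-1,1\}$, and put $b_d=0$ outside $T_d$.

- If $G$ is planar, fix an embedding. For each $d$ and $C$, list the vertices of $T_d\cap C$ in the cyclic order of their edges around $d$, and let the signs alternate. This is possible because the list has even length.
- Otherwise $d$ has degree at most three, so $T_d\cap C$ has zero or two vertices. Two vertices receive opposite signs.

In both cases $b_d(C)=0$. Extend $w$ to a vector $\hat w$ on $E$ by setting $\hat w_{dv}=b_d(v)$ for $v\in T_d$, and $\hat w_e=0$ on all other edges incident with a depot.

**Lemma 3.4** *We have $\hat w(\delta(X))\ge0$ for all $X\subseteq V$ if and only if $\sigma\ge0$. From a set $X$ with $\hat w(\delta(X))<0$, one can compute a set of negative surplus in polynomial time.*

Proof: For $S\subseteq U$, put
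$$\rho(S)=w(\delta_I(S))-\sum_{d\in D}|b_d(S)|.$$
Suppose $X\cap U=S$. The edges at $d$ contribute $b_d(S)$ to $\hat w(\delta(X))$ if $d\notin X$, and $b_d(U\setminus S)=-b_d(S)$ if $d\in X$. Thus $\rho(S)$ is the minimum of $\hat w(\delta(X))$ over all such $X$. Since $b_d(S)\equiv|T_d\cap S|\pmod 2$, we have $\rho\le\sigma$. Hence $\sigma\ge0$ if no cut is negative.

We claim that $\rho(S)=\sigma(S)$ for every central set $S\subset C$. It suffices to show that $|b_d(S)|\le1$ for each $d$, which is clear if $|T_d\cap C|\le2$.

In the planar case, suppose that $T_d\cap S$ is not an interval of the cyclic list. Then there are neighbors $v_1,v_2,v_3,v_4$ of $d$, in this cyclic order, with $v_1,v_3\in S$ and $v_2,v_4\in C\setminus S$. A path from $v_1$ to $v_3$ in $G[S]$, together with $dv_1$ and $dv_3$, is a cycle that separates $v_2$ from $v_4$. This contradicts the connectivity of $G[C\setminus S]$. So $T_d\cap S$ is an interval, and its alternating signs sum to $-1$, $0$ or $1$. This proves the claim.

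The function $\rho$ satisfies the hypotheses of Lemma 3.3, by the triangle inequality and because $b_d(C)=0$. A negative cut therefore yields a central set $S$ with $\sigma(S)=\rho(S)<0$. ■

**Lemma 3.5** *Theorem 3.2 holds for basic graphs.*

Proof: Let $\sigma\ge0$. Each component $C$ of $G[U]$ has $\sigma(C)=-o(C)$, so $o(C)=0$ and $\hat w$ is defined. All its cuts are non-negative by Lemma 3.4. They are even, because $\hat w(\delta(d))=0$ for $d\in D$ and $\hat w(\delta(v))\equiv\sigma(\{v\})\pmod 2$ for $v\in U$. Take the paths given by Seymour's theorem.

Let $|T_d|=2m$. At $d$ there are $m$ edges of weight $-1$ and $m$ edges of weight $1$, and all others have weight zero. The $m$ paths of the negative edges start at $d$, so they use up the $m$ positive edges. Consequently no other path visits $d$. This holds at every depot.

Delete the first edge of each of these $m$ paths. What remains are paths in $G[U]$ that pair the positive vertices of $T_d$ with the negative ones. Their symmetric difference is a $T_d$-join. The paths of the negative inner edges also lie in $G[U]$, and they complete the packing. ■

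### 3.4 Clique separators

Let $G=G_1\cup G_2$, where $G_i=G[V_i]$ and $K=V_1\cap V_2$ is a clique with $|K|\le3$. Put $U_i=U\cap V_i$ and $L=U\cap K$. A *splitting* of an instance is a pair of instances $(G_i,D\cap V_i,T^i,w^i)$, $i=1,2$, such that
$$w=w^1+w^2,\qquad T_d=T_d^1\,\triangle\,T_d^2\quad(d\in D).$$
Here $w^i$ is zero outside $G_i$, and $T_d^i=\emptyset$ if $d\notin V_i$.

Moving weight across a small separator is a familiar device for multiflows [5, 21]. The additional difficulty here is that $K$ may contain depots.

**Lemma 3.6** *If both parts of a splitting have packings, so does the instance.*

Proof: Take the joins of both packings. For each depot in $K$, replace its two joins by their symmetric difference. For each inner edge $e$ there are now $r_e=(w^1_e)^-+(w^2_e)^-$ joins associated with $e$, and $e$ is used at most $a_e=(w^1_e)^++(w^2_e)^+$ times. Note that $a_e-r_e=w_e$.

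Suppose that $a_e$ and $r_e$ are both positive. Remove one join $J$ associated with $e$. If some remaining join $J'$ contains $e$, replace it by $J'\triangle\{e\}\triangle J$, which has the same odd-degree vertices. Now $e$ is used at most $a_e-1$ times, and no edge is used more often than before. We may thus decrease both $a_e$ and $r_e$ by one. Repeating this gives $a=w^+$ and $r=w^-$. ■

**Lemma 3.7** *Every even instance with $\sigma\ge0$ has a splitting into even instances whose surpluses $\sigma_1,\sigma_2$ are non-negative.*

Proof: Call $S\subseteq U_1$ *neutral* if $|T_d^1\cap S|$ is even for every depot $d\in K$. For any splitting, the definitions give
$$\sigma_1(S)=\sigma(S)\qquad\text{if }S\subseteq U_1\setminus L, \tag{10}$$
$$\sigma(S_1\cup S_2)=\sigma_1(S_1)+\sigma_2(S_2)\qquad\text{if }S_i\subseteq U_i,\ S_1\cap L=S_2\cap L,\ S_1\text{ is neutral}. \tag{11}$$
By (9) and (10), the parity of $\sigma_1(S)$ depends only on $S\cap L$. Moreover, $\sigma_1(S)\ge0$ when $S\cap L$ is $\emptyset$ or $L$.

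We will construct a splitting with $\sigma_1\ge0$ in which every $Y\subseteq L$ has a neutral set $S_Y\subseteq U_1$ with $S_Y\cap L=Y$ and $\sigma_1(S_Y)=0$. The first part is then even. By (11),
$$\sigma_2(S)=\sigma(S\cup S_{S\cap L})\qquad S\subseteq U_2, \tag{12}$$
so the second part is even and has non-negative surplus.

We can take $S_\emptyset=\emptyset$, and the complement of $S_Y$ in $U_1$ serves for $L\setminus Y$. It therefore remains to consider sets that meet $L$ in exactly one vertex, when $|L|\ge2$.

Start by giving all the weight of the edges inside $K$ to $G_2$. For a depot $d\in K$, let $T^1_d=T_d\cap U_1$. If this set is odd, add or remove one vertex of $L$. The set cannot be odd when $L=\emptyset$, since then $0\le\sigma(U_1)=-o(U_1)$. Put $T_d^2=T_d\triangle T_d^1$. As $K$ is a clique, both sets consist of neighbors of $d$, and we have a splitting.

a) Case $|L|\le1$. Nothing more is needed.

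b) Case $L=\{u,v\}$. The clique $K$ contains at most one depot. Let $\tau$ be the surplus of the initial first part when this depot is disregarded. Choose $S_u$ minimizing $\tau$ among the sets $S\subseteq U_1$ with $S\cap L=\{u\}$.

If $S_u$ is not neutral, let $d$ be the depot of $K$, and replace $T_d^i$ by $T_d^i\triangle\{u,v\}$ for $i=1,2$. This makes $S_u$ neutral. Now set $w^1_{uv}=-\tau(S_u)$ and $w^2=w-w^1$. Then $\sigma_1(S_u)=0$, and every $S$ with $S\cap L=\{u\}$ satisfies
$$\sigma_1(S)\ge\tau(S)-\tau(S_u)-1\ge-1.$$
Since $\sigma_1(S)$ has the parity of $\sigma_1(S_u)$, it is non-negative.

c) Case $L=\{u,v,t\}$. The clique $K$ contains no depot, so all sets are neutral. Let $m_u=\min\{\sigma_1(S):S\cap L=\{u\}\}$, and define $m_v$ and $m_t$ similarly. By (9) and (10), $m_u+m_v+m_t\equiv\sigma_1(U_1)=0\pmod2$. We may therefore set
$$w^1_{uv}=\tfrac12(m_t-m_u-m_v),\quad w^1_{ut}=\tfrac12(m_v-m_u-m_t),\quad w^1_{vt}=\tfrac12(m_u-m_v-m_t),$$
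and $w^2=w-w^1$. The surplus of every set with $S\cap L=\{u\}$ changes by $w^1_{uv}+w^1_{ut}=-m_u$, so the minimum over these sets becomes zero. The same holds for $v$ and $t$. ■

Proof of Theorem 3.2: We prove sufficiency by induction on $|V|$. Add edges to $G$ until it is edge-maximal with no $K_5$ minor, giving weight zero to new inner edges. This changes neither the surpluses nor the packings.

If $G$ is now basic, apply Lemma 3.5. Otherwise take $G_1$ and $G_2$ from Wagner's theorem, and split the instance by Lemma 3.7. Both parts have packings by induction, and Lemma 3.6 combines them. ■

**Remark 3.1** If H1 is dropped, Seymour's theorem alone gives an exact formulation on the same networks, with one more binary variable $g_e$ per edge incident with a depot. Put $g=0$ on $I$, and replace (7) by $g\le z$, $g(\delta(d))=1$ for $d\in D$, and $(z-2g)(\delta(X))\ge0$ for $X\subseteq V$. These constraints hold if $g$ marks the first edge of each route. Conversely, apply Seymour's theorem to $z-2g$. Each marked edge with $z_e=1$ is closed into a cycle, each other marked edge is traversed back and forth, and the remaining edges are inserted as in Proposition 2.1.

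## 4 Algorithms

### 4.1 Separation of the depot inequalities

**Theorem 4.1** *Assume H1, let $G$ have no $K_5$ minor, and let $z$ be admissible. In time polynomial in $|V|$ and $z(E)$, one can find either routes for $z$ or a violated inequality (7).*

A route never needs to traverse an edge more than twice, so one may impose $z_e\le2k$. The running time is then polynomial in $|V|$.

Proof: By Proposition 2.1 and the proof of Theorem 3.1, it suffices to find a packing or a set of negative surplus.

*Basic graphs.* The following *test* applies to any instance, even or not. If a component $C$ of $G[U]$ has $o(C)>0$, return $C$. Otherwise compute a minimum cut for $\hat w$. By Lemma 3.4, this yields a set of negative surplus or proves that $\sigma\ge0$. In the latter case, if the instance is even, Lemma 3.5 builds a packing.

In a planar graph, both the minimum cut for signed weights and Seymour's paths can be computed in polynomial time [2, 22]. In a subgraph of the Wagner graph there are boundedly many cuts and paths, so enumeration is polynomial in the weights.

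*Other graphs.* Make $G$ edge-maximal, using a $K_5$ minor test [16]. If it is not basic, find a decomposition with $G_1$ basic by trying all cliques of at most three vertices. If $L=\emptyset$ and $o(U_1)>0$, return $U_1$. Otherwise form the initial splitting of Lemma 3.7, and let $B=k+\sum_e|w^1_e|$, so that $|\sigma_1|\le B$.

First run the test on $G_1$ with weight $B$ on the edges inside $L$. No set that separates two vertices of $L$ can then have negative surplus. If a set is found, it or its complement in $U_1$ avoids $L$, and by (10) we are done.

Otherwise we compute the minimizers needed in cases b) and c). For the vertex $u$, give $uv$ a weight $\theta\in[-B-1,B]$. In case b), disregard the depot of $K$. In case c), give $ut$ weight $0$ and $vt$ weight $2B+1$. Only sets with $S\cap L=\{u\}$, and their complements, can now have negative surplus. At the largest integer $\theta$ for which the test returns a set, that set or its complement is a minimizer.

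The construction of Lemma 3.7 now gives an even first part with $\sigma_1\ge0$, and an even second part that satisfies (12). Continue recursively on the second part. A set of negative surplus lifts by (12), and a packing lifts by Lemmas 3.5 and 3.6.

There are at most $|V|$ steps. By (12), every surplus of every second part is a surplus of the original instance. Since
$$2w_{uv}=w(\delta_I(u))+w(\delta_I(v))-w(\delta_I(\{u,v\})),$$
the weights of all second parts are $O(z(E)+k)$. The weights of each first part are $O(B)$. All weights thus remain polynomially bounded. ■

On a planar network, the test does not need integer values on the inner edges. It therefore also separates (7) at fractional points that satisfy (6), provided $p$ is integer on the edges incident with depots.

### 4.2 The multi-depot Chinese postman problem

We now consider the case $R=E$, which for one depot is the problem solved by Edmonds and Johnson [8].

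**Theorem 4.2** *Assume H1. If $R=E$ and $G$ has no $K_5$ minor, the MDRPP can be solved in time $f(k)|V|^{O(1)}$ for some function $f$.*

By Proposition 2.1, each component of $G[U]$, together with its adjacent depots, defines an independent problem. We may thus assume that $G[U]$ is connected. We use two known results.

*Important cuts* ([6, Section 8.2]). Let $v\in U$ and $\emptyset\ne W\subseteq U\setminus\{v\}$. Consider the connected sets $S\subseteq U\setminus W$ with $v\in S$ and $|\delta_I(S)|\le k$. In time $4^k|V|^{O(1)}$ one can list at most $4^k$ of them, so that each such set is contained in a listed one.

*Treewidth reduction* ([18, Section 2]). Let $Z'$ be a set of vertices of a graph $\Gamma$. In fixed-parameter time with respect to $k+|Z'|$, one can compute a vertex set $F'$ with two properties. It contains every inclusion-minimal $s$–$t$ separator of size at most $k$, for all $s,t\in Z'$. Its torso has treewidth bounded by a function of $k+|Z'|$. The *torso* is the graph on $F'$ in which two vertices are adjacent if $\Gamma$ links them by a path with no interior vertex in $F'$.

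Call $S\subset U$ *critical* if $G[S]$ is connected, $1\le|\delta_I(S)|\le k$, and $S$ is adjacent to at least three depots.

**Lemma 4.3** *A set $Z\subseteq U$ of size $O(k^4)$ that meets every critical set can be found in time $4^k|V|^{O(1)}$.*

Proof: Suppose that four disjoint critical sets are adjacent to the same three depots $d_1,d_2,d_3$. Since $G[U]$ is connected, they extend to a partition of $U$ into connected sets $S_1,\dots,S_4$, and we may assume that $S_1$ and $S_2$ are adjacent. Then
$$S_1,\quad S_2,\quad S_3\cup\{d_1\},\quad S_4\cup\{d_2\},\quad\{d_3\}$$
are the branch sets of a $K_5$ minor. Hence there are at most $3\binom k3$ pairwise disjoint critical sets.

Start with $Z$ equal to a single vertex. While some critical set avoids $Z$, take an inclusion-minimal one $S$, and add to $Z$ the ends in $S$ of the edges of $\delta_I(S)$. A later set is connected and avoids these ends. If it met $S$, it would be a proper subset of $S$, contrary to minimality. The chosen sets are therefore disjoint, and $|Z|\le1+3k\binom k3$.

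To find a critical set avoiding a non-empty set $W$, inspect the lists of important cuts for all $v\in U\setminus W$. This is enough because enlarging a set preserves its adjacency to three depots. To make $S$ minimal, repeat the search with $W=(U\setminus S)\cup\{u\}$, $u\in S$, as long as a smaller critical set is found. ■

Proof of Theorem 4.2: Attach a pendant edge to each vertex of $Z$ in $G[U]$. Let $\Gamma$ be the line graph of the result, and let $Z'$ be the set of pendant edges. Apply treewidth reduction, and put $F=F'\cap I$. Call the components of $(U,I\setminus F)$ *cells*. Two properties follow.

P1) If $S$ and $U\setminus S$ are both critical, then $S$ is a union of cells. Indeed, both sets are connected and meet $Z$. Thus $\delta_I(S)$ is a minimal separator in $\Gamma$ between two elements of $Z'$, and so lies in $F$.

P2) The edges of $F$ that touch any one cell form a clique of the torso. In particular, their number is bounded in terms of $k$.

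We now solve an auxiliary problem that records the depots only on $F$. For each $e\in F$, choose a set $A_e\subseteq D$ and an integer $z_e$ with $\max\{1,|A_e|\}\le z_e\le k+1$. For each other edge, choose $z_e\in\{1,2\}$. Minimize $\sum_e c_ez_e$, subject to $z(\delta(v))$ being even for all $v\in U$ and to
$$z(P:d)\equiv|\{e\in\delta_I(P):d\in A_e\}|\pmod2\qquad\text{for each cell }P\text{ and each }d\in D. \tag{13}$$

*Every MDRPP solution gives an auxiliary solution of no greater cost.* Take the joins of Proposition 2.1, and put $A_e=\{d:e\in J_d\}$. Then (13) holds. Reduce each $z_e$ by multiples of two until it first lies in its allowed range.

*Every auxiliary solution is routable.* Summing (13) over all cells shows that $z(\delta(d))$ is even. So $z$ is admissible and defines an even instance. Suppose that (1) fails. Lemma 3.3 applies to $\sigma$, since $o$ is subadditive on disjoint sets and $G[U]$ is connected. It gives a central set $S$ with $\sigma(S)\le-2$. Then
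$$k\ge o(U\setminus S)=o(S)\ge|\delta_I(S)|+2\ge3.$$
Thus $S$ and $U\setminus S$ are both critical, and by P1, $S$ is a union of cells.

Sum (13) over these cells. Every depot with $z(S:d)$ odd must belong to $A_e$ for some $e\in\delta_I(S)$. Hence
$$o(S)\le\sum_{e\in\delta_I(S)}|A_e|\le z(\delta_I(S)),$$
a contradiction. So (1) holds, and Theorem 4.1 constructs routes for $z$.

*The auxiliary problem can be solved in time $f(k)|V|^{O(1)}$.* Fix a cell $P$ and the pairs $(A_e,z_e)$ for the edges of $F$ that touch it. It remains to decide which edges of $E\setminus F$ incident with $P$ are doubled. The constraints prescribe the parity of this edge set at each vertex of $P$ and at each depot. This is a minimum cost $T$-join problem, whose value is infinite if it is infeasible. By P2, all these values can be tabulated.

The objective is the sum of these tables and of the terms $c_ez_e$, $e\in F$. Each variable $(A_e,z_e)$ takes at most $2^k(k+1)$ values, and each table involves a clique of the torso. Dynamic programming over a tree decomposition of the torso finds the minimum [6, Chapter 7]. ■

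## 5 Limits of the results

The first result is based on the well-known $K_{2,3}$ example for multiflows (see [5]).

**Proposition 5.1** *In every connected graph with a $K_5$ minor, four edges can be subdivided by depots so that, with these four depots, some admissible vector satisfies (1) but is not routable.*

Proof: First take $K_5$, with vertices $a_1,a_2,b_1,b_2,b_3$. Subdivide $a_1a_2$, $b_1b_2$, $b_1b_3$ and $b_2b_3$ by depots, and let $z=1$ on all edges. This vector is admissible. Up to symmetry and complementation, the non-trivial cases of (1) are the following.

| $S$ | $\{a_1\}$ | $\{b_1\}$ | $\{a_1,a_2\}$ | $\{b_1,b_2\}$ | $\{a_1,b_1\}$ |
|---|---|---|---|---|---|
| $z(\delta_I(S))$ | 3 | 2 | 6 | 4 | 3 |
| $o(S)$ | 1 | 2 | 0 | 2 | 3 |

Each of the four joins needs at least two inner edges, and there are only six. So $z$ is not routable.

In general, choose a spanning tree in each branch set of the minor and one edge between each pair of branch sets. Treat these ten edges as above. Give each tree edge the value 4 or 5 so that all degrees are even, which is possible because four of the ten edges leave each tree. All other edges receive the value zero.

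If $S$ splits a branch set, then $z(\delta_I(S))\ge4\ge o(S)$. Otherwise (1) reduces to the case of $K_5$. Joins for $z$ would become joins for that case when the trees are contracted, so they do not exist. ■

Subdividing edges creates no $K_5$ minor. Hence (1) characterizes the routable vectors among the admissible ones, on all subdivisions of $G$ and for all placements of depots, if and only if $G$ has no $K_5$ minor.

**Remark 5.1** In the nine-vertex example, let $R$ be a spanning forest with four non-trivial components, each containing one depot. On the completed graph, the point $x=z$, $y=0$ satisfies all the constraints of [10, Section 3.1]. It does not split into routes even without H1, because each depot needs both of its edges for its own route. Thus Proposition 3.1 of [10] does not hold on arbitrary networks. We make no claim that the computational results of [10] are affected.

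**Proposition 5.2** *Under H1, deciding whether the all-one vector is routable is NP-complete in each of these cases: a) $k=3$; b) $G$ has no $K_6$ minor. In both cases the MDRPP with $R=E$ is NP-hard.*

Proof: The joins of Proposition 2.1 are a certificate, so the problem is in NP.

a) Join three depots to all the vertices of a connected cubic graph. Then $T_d=U$ for each $d$. Three disjoint $U$-joins in a cubic graph are three perfect matchings. So the vector is routable if and only if the cubic graph is 3-edge-colorable, which is NP-complete to decide [14].

b) The edge-disjoint paths problem is NP-complete when the supply and demand edges together form a planar graph [19], which we may take to be connected. Subdivide each supply edge by an ordinary vertex and each demand edge by a depot. If there are vertices of odd degree, join them to one more depot $d_0$. The graph is planar without $d_0$, so it has no $K_6$ minor.

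Disjoint joins for the demand depots contain the desired paths. Conversely, the paths are such joins, and the unused inner edges form a $T_{d_0}$-join.

Finally, with $R=E$ and unit costs, the optimal value is $|E|$ exactly when the all-one vector is routable. ■

**Corollary 5.3** *Unless NP = coNP, Theorem 3.1 cannot be extended to either case of Proposition 5.2 by adding linear inequalities in $p$ and $q$ that have polynomial size and whose membership in the added family is in NP.*

Proof: With $R=E$, a violated constraint would certify that the all-one vector is not routable. ■

The last result shows that the running time of Theorem 4.2 cannot be made polynomial in $k$ unless P = NP.

**Proposition 5.4** *Under H1, the MDRPP with $R=E$ is NP-hard on planar networks when $k$ is part of the input.*

Proof: Consider a connected planar graph made of supply edges and $h$ demand edges. It is NP-hard to find the largest number $\mu$ of demand edges that can be kept so that no cut has more kept demand edges than supply edges [15, Section 7, in planar dual form].

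Replace each demand edge $st$ by a path $s,s',t',t$ whose middle edge is the demand and whose other edges are supply edges. This does not change $\mu$, since moving $s'$ to the side of $s$, or $t'$ to the side of $t$, never increases the slack of a cut.

Now replace every edge by two parallel paths of length two. For a demand edge, the two middle vertices are depots and the four edges cost 1. All other edges cost $4h+1$.

A solution of cost at most $c(E)+4h$ traverses each inner edge once. By parity, the four edges of each demand then have values that are all odd or all even. Condition (1) holds exactly when the demands with odd values can be kept together. Each demand with even values adds at least 4 to the cost, and 4 suffices. By Theorem 2.2, the optimal value is $c(E)+4(h-\mu)$. ■

## 6 Conclusions

For routes that contain only their own depot, connectivity, parity and the depot condition characterize the routable edge multisets on networks with no $K_5$ minor. This gives an exact formulation with two variables per edge, exact separation at integer points, and a fixed-parameter algorithm when every edge is required. The characterization holds on all networks with two depots, whereas routability is NP-complete with three.

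A road network with overpasses may contain a $K_5$ minor. The formulation then remains a relaxation, and an optimal solution of it solves the MDRPP whenever its support has no such minor. We leave open the complexity of separating the depot inequalities at arbitrary fractional points on planar networks.
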